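\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vnom}{V_\mathrm{nom}}
\newcommand{\Qa}{Q^\mathrm{avg}}
\newcommand{\sg}{\mathfrak{s}}
\newcommand{\lo}{\mathrm{L}}
\newcommand{\hi}{\mathrm{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{Sharp Voltage-Band Limits for Frequency Stability of Lossless Inverter-Interfaced Virtual Power Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary voltage control keeps bus voltages in a band. Motion inside the band modulates the synchronizing coefficients of the network and can destabilize its frequency. We determine how wide the band may be in the lossless, angle-linear droop model of Khatana, Chakraborty and Salapaka, with a common active-power filter constant. Let $\zeta<1/\pi$ be the smallest modal damping ratio, and let $\eps^\star$ be the critical relative half-width of the band of squared voltages when each bus voltage varies arbitrarily within it. On every connected network, of any size, $0<1/\eps^\star-1/(\pi\zeta)\le 15/14$. Quadratic Lyapunov functions certify at most the half-width $2\zeta$. If the highest natural frequency is simple, as in every radial network, and $\zeta$ is below a network-dependent constant, one scalar inequality is necessary and sufficient for stability. The worst voltage signal is then a square wave common to all buses. For a suitable tuning and sampling schedule, the optimization-based secondary controller itself causes this instability while keeping all voltages in the band.
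\end{abstract}

\section{The Virtual Power Plant Setup and the Voltage-Band Problem}\label{sec:setup}
We work with the virtual power plant model of~\cite{KCS}. A connected lossless network joins $n\ge2$ grid-forming inverter-interfaced distributed generators (GFM-IIDGs). Bus $i$ has neighbor set $N_i$, shunt conductance $G_{ii}$ and shunt susceptance $B_i^{\rm sh}<0$. The line susceptances are $B_{ik}=B_{ki}<0$. Active-power droop gives the \emph{frequency loop}
\begin{align}
\dot\delta_i&=\omega_i,\qquad \tau_{P_i}\dot\omega_i=-(\omega_i-\omega_{\rm nom})-r_{\omega_i}P_i,\label{eq:freq}\\
P_i&=G_{ii}V_i^2+\sum_{k\in N_i}|B_{ik}|V_iV_k(\delta_i-\delta_k)-P_i^{\rm gfl},\label{eq:P}
\end{align}
where $\tau_{P_i},r_{\omega_i}>0$. The grid-following injection $P_i^{\rm gfl}(t)$ is treated as a given bounded signal. The \emph{voltage loop} is
\begin{equation}\label{eq:volt}
\begin{aligned}
V_i&=\Vnom+\frac{u-(1+\beta_{Q_i})r_{V_i}\Qa_i}{1+\beta_{V_i}},\\
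\tau_{Q_i}\dot Q^{\rm avg}_i&=Q_i-\Qa_i,\\
Q_i&=|B_i^{\rm sh}|V_i^2+\sum_{k\in N_i}|B_{ik}|V_i(V_i-V_k),
\end{aligned}
\end{equation}
with droop gains $r_{V_i}>0$ and design parameters $\beta_{V_i},\beta_{Q_i}$. At each sampling instant $t_s$ the inverters measure $V_i$ and $\Qa_i$ and agree, by distributed optimization, on the minimizer $c_s$ of
\begin{equation}\label{eq:opt}
\begin{aligned}
&\min_{c\in\R}\ \sum_i\bigl(c-(1+\beta_{Q_i})(\Vnom-V_i)+\beta_{V_i}r_{V_i}\Qa_i\bigr)^2\\
&\text{s.t. }\bigl|c-(1+\beta_{Q_i})r_{V_i}\Qa_i+\beta_{V_i}(\Vnom-V_i)\bigr|\le V_\Delta\ \ \forall i.
\end{aligned}
\end{equation}
The common input $u$ is held for a time $\Delta_s$. It then moves linearly to $c_s$ in a time $\Delta$, and $t_{s+1}=t_s+\Delta_s+\Delta$.

The large-signal analysis in~\cite{KCS} (see also~\cite{KCS2}) first bounds the voltages and then treats the frequency loop separately. We ask when such a separation is valid. Suppose that all we know about the voltages is that they are measurable and lie in a band:
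\begin{equation}\label{eq:band}
0<V_-\le V_i(t)\le V_+\qquad\text{for all } i,t.
\end{equation}
Define $V_0>0$ and $\eps\in[0,1)$ by $V_\pm^2=V_0^2(1\pm\eps)$. On each line $e=(i,k)$ we then have $V_iV_k=V_0^2(1+\sigma_e(t))$ with $|\sigma_e|\le\eps$. Orient the lines arbitrarily, and define the matrix $F$ by $(F\delta)_e=V_0|B_{ik}|^{1/2}(\delta_i-\delta_k)$. Put
\begin{gather*}
y:=F\delta,\quad p:=\omega-\omega_{\rm nom}\mathbf 1,\quad d_i:=P_i^{\rm gfl}-G_{ii}V_i^2,\\
M:=\diag(\tau_{P_i}/r_{\omega_i}),\quad D:=\diag(1/r_{\omega_i}),
\end{gather*}
and $\Sigma:=\diag(\sigma_e)$. Then \eqref{eq:freq}--\eqref{eq:P} become
\begin{equation}\label{eq:sys}
\dot y=Fp,\qquad M\dot p=-Dp-F^\top(I+\Sigma(t))y+d(t),
\end{equation}
with state $x=(y,p)\in\range(F)\times\R^n$.

We call the frequency loop \emph{band stable} if there are $\kappa,\lambda,\gamma>0$ such that
\begin{equation}\label{eq:iss}
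|x(t)|\le\kappa e^{-\lambda t}|x(0)|+\gamma\sup_{0\le t'\le t}|d(t')|
\end{equation}
for every voltage signal satisfying~\eqref{eq:band}, every bounded input $d$ and every solution. For fixed $V_0$ the bands are nested, and $\eps^\star$ denotes the supremum of the $\eps\in[0,1)$ for which the loop is band stable. The natural frequencies are the square roots of the nonzero eigenvalues of $M^{-1}F^\top F$. With $\nu_{\max}$ the largest one, let
\begin{equation}\label{eq:zeta}
\zeta:=\frac{1}{2\nu_{\max}\max_i\tau_{P_i}}.
\end{equation}
If all $\tau_{P_i}$ are equal, as assumed in the frequency analysis of~\cite{KCS}, then $\zeta$ is the smallest modal damping ratio.

Theorems~4 and~5 of~\cite{KCS} assert an estimate of the form~\eqref{eq:iss} with no restriction on the band. Their proof solves a Lyapunov equation for a matrix that contains the products $V_iV_k$, so it covers constant voltages only. Moving voltages can cause parametric resonance. For one oscillator this is classical~\cite{Meissner}, and for planar systems the worst switching law gives an exact stability test; see~\cite{Margaliot}. For networks, instability under periodic modulation of the coupling is analyzed in~\cite{Baumann,CB}. Those results concern prescribed waveforms. The standard guarantees against arbitrary signals in high dimension come from quadratic Lyapunov functions and the circle criterion~\cite{NT}. Theorem~\ref{thm:necessary} shows that these miss the true limit by a factor of at least $\pi/2$ as $\zeta\to0$.

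The main results here are Theorems~\ref{thm:sufficient} and~\ref{thm:exact}. For a common filter constant, they show that independent modulation of all lines is no more harmful than modulation of the fastest mode alone. Theorem~\ref{thm:sufficient} proves this up to a relative error $O(\zeta)$, uniformly over all networks. Theorem~\ref{thm:exact} proves it exactly when the fastest mode is simple and sufficiently lightly damped.

\section{Stability Analysis}\label{sec:stability}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R)$. The unitary Fourier transform of $f$ is $\hat f(\xi)$, and $j^2=-1$. We split $f=f_\lo+f_\hi$ into its parts with spectrum in $|\xi|\le1$ and in $|\xi|>1$. The long-time mean of an almost periodic function is denoted by $\avg$.

In all proofs we replace $(t,p,M,D)$ by $(\nu_{\max}t,\,p/\nu_{\max},\,\nu_{\max}^2M,\,\nu_{\max}D)$. This preserves the form of~\eqref{eq:sys}, makes $\nu_{\max}=1$, and gives
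\begin{equation}\label{eq:norm}
F^\top F\preceq M,\qquad D\succeq2\zeta M.
\end{equation}
If all $\tau_{P_i}$ are equal, then $D=2\zeta M$.

For a scalar signal $q$ with $v=\dot q$, we use the polar coordinates $(q,v)=(r\cos\phi,-r\sin\phi)$. Where $r>0$, a $C^1$ function $\Phi(q,v)$ satisfies
\begin{equation}\label{eq:chain}
\dot\Phi=\partial_\phi\Phi+(\ddot q+q)\,\partial_v\Phi,\quad
\partial_v=-\sin\phi\,\partial_r-\frac{\cos\phi}{r}\,\partial_\phi .
\end{equation}

\subsection{Analysis of the Frequency Loop on Arbitrary Networks}
The modulation supplies energy at a rate of at most $\eps\sum_e|y_e\dot y_e|$. For a single sinusoid, the mean of $|y_e\dot y_e|$ is $2/\pi$ times its Cauchy--Schwarz bound. The following proof shows that this saving survives the superposition of any number of modes.

\begin{theorem}\label{thm:sufficient}
Let the network be connected, with arbitrary $\tau_{P_i},r_{\omega_i}>0$, and let $\eps\in[0,1)$ satisfy
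\begin{equation}\label{eq:cond}
\eps\,\frac{1+\frac27\eps^2}{1-\eps}<\pi\zeta .
\end{equation}
Then there are $\kappa,\lambda,\gamma>0$, depending on the system and on $\eps$, such that~\eqref{eq:iss} holds for all measurable signals $\sigma_e$ with $|\sigma_e|\le\eps$. In particular, the frequency loop is band stable.
\end{theorem}

\begin{proof}
In Steps 1--3, let $y,p\in H^1(\R)$ and $f\in L^2(\R)$ satisfy
\begin{equation}\label{eq:forced}
\dot y=Fp,\qquad M\dot p=-Dp-F^\top y+F^\top f.
\end{equation}
Put $v:=\dot y$, $h:=\ddot y+y$ and $K:=\langle p,Mp\rangle$. Note that $y\in H^2(\R)$, and that $\|v\|^2\le K$ by~\eqref{eq:norm}.

\textbf{Step 1: Balance laws at each frequency.}
Transform~\eqref{eq:forced}, multiply the second equation by $\hat p^*$, and use $F\hat p=j\xi\hat y$. This gives
\[
j\xi\,\hat p^*M\hat p+\hat p^*D\hat p-j\xi|\hat y|^2=-j\xi\,\hat y^*\hat f .
\]
Integrating the real part and using~\eqref{eq:norm}, we get
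\begin{equation}\label{eq:energy}
2\zeta K\le\langle f,v\rangle .
\end{equation}
The imaginary part gives $\hat p^*M\hat p=|\hat y|^2-\operatorname{Re}\hat y^*\hat f$ for almost all $\xi$. Hence
\begin{equation}\label{eq:virial}
K=\|y\|^2-\langle y,f\rangle .
\end{equation}
The function $k(\xi):=\hat p^*M\hat p-\xi^2|\hat y|^2$ is nonnegative by~\eqref{eq:norm}, and its integral is $K-\|v\|^2$. We have $(1-\xi^2)|\hat y|^2=k+\operatorname{Re}\hat y^*\hat f$. Multiplying by $1-\xi^2$ gives
\[
|\hat h|^2=(1-\xi^2)k+\operatorname{Re}\hat h^*\hat f .
\]
Integrating separately over $|\xi|\le1$ and over $|\xi|>1$ yields
\begin{equation}\label{eq:split}
\|v\|^2\le K-\|h_\lo\|^2+\|h_\lo\|\|f_\lo\|,\quad \|h_\hi\|\le\|f_\hi\| .
\end{equation}

\textbf{Step 2: Bound on the supplied energy.}
Let $J:=\sum_e\int_\R|y_ev_e|\,dt$. Apply Lemma~\ref{lem:key} to each $y_e$ and sum, using the Cauchy--Schwarz inequality. Together with~\eqref{eq:split}, this gives
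\begin{align}
\pi J&\le\|y\|^2+K+\|y\|\|f_\hi\|+\tfrac12\|f_\hi\|^2\nonumber\\
&\qquad+\|h_\lo\|\|f_\lo\|-\tfrac7{16}\|h_\lo\|^2\nonumber\\
&\le K+\|y\|^2+\|y\|\|f\|+\tfrac47\|f\|^2.\label{eq:pump}
\end{align}
The last line uses $ab-\frac7{16}a^2\le\frac47b^2$.

\textbf{Step 3: A finite $L^2$ gain.}
By~\eqref{eq:cond} we can fix $\eta>0$ such that $\eps':=\eps+\eta<1$ and
\begin{equation}\label{eq:eta}
\frac{2\eps}{\pi}\,\frac{1+\frac27\eps'^2}{1-\eps'}+\frac{\eta}{\sqrt{1-\eps'}}<2\zeta .
\end{equation}
Let $f=-\Sigma y+f^0$ with $|\sigma_e|\le\eps$. We claim that
\begin{equation}\label{eq:gain}
\|y\|\le\|f^0\|/\eta .
\end{equation}
Suppose that $\|f^0\|<\eta\|y\|$. Then $\|f\|\le\eps'\|y\|$, and~\eqref{eq:virial} gives $K\ge(1-\eps')\|y\|^2>0$. By~\eqref{eq:pump},
\[
\pi J\le K+\frac{1+\eps'+\frac47\eps'^2}{1-\eps'}K=2K\,\frac{1+\frac27\eps'^2}{1-\eps'} .
\]
Therefore $\langle f,v\rangle\le\eps J+\eta\|y\|\sqrt K$ is at most $K$ times the left side of~\eqref{eq:eta}. This contradicts~\eqref{eq:energy} and proves~\eqref{eq:gain}. By~\eqref{eq:virial}, $\sqrt K$ is also at most a constant times $\|f^0\|$.

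\textbf{Step 4: Square integrability of unforced solutions.}
For $\Sigma=0$ and $d=0$, the energy $\frac12(|y|^2+p^\top Mp)$ has derivative $-p^\top Dp$. If $p\equiv0$, then $F^\top y=0$, and so $y=0$ because $y\in\range(F)$. By LaSalle's principle, this nominal system is exponentially stable.

Now fix $\Sigma$, $x(0)$ and $T>0$, and keep $d=0$. Let $\Sigma_T$ equal $\Sigma$ on $[0,T]$ and zero elsewhere. Let $x_T$ and $x^0=(y^0,p^0)$ be the solutions starting at $x(0)$ with modulations $\Sigma_T$ and $0$. Both decay exponentially. Their difference, extended by zero to $t<0$, lies in $H^1(\R)$. It satisfies the hypotheses of Step~3 with modulation $\Sigma_T$ and $f^0=-\Sigma_Ty^0$. Hence $\int_0^\infty|x_T|^2dt\le C|x(0)|^2$, where $C$ does not depend on $T$, $\Sigma$ or $x(0)$. Since $x_T=x$ on $[0,T]$, we may let $T\to\infty$. Starting from any time $t$, we obtain
\[
U(t):=\int_t^\infty|x(t')|^2dt'\le C|x(t)|^2 .
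\]

\textbf{Step 5: Exponential decay.}
We conclude as in Datko's theorem~\cite{Datko}. Since $\dot U=-|x|^2\le-U/C$, we have $U(t)\le Ce^{-t/C}|x(0)|^2$. There is a constant $C'$, independent of $\Sigma$, with $|\dot x|\le C'|x|$. This implies $|x(t)|^2\le2C'U(t)$. Thus the transition matrices decay exponentially, uniformly in $\Sigma$ and in the initial time. Variation of constants gives~\eqref{eq:iss}.
\end{proof}

The matching obstruction is the classical pumping of a swing~\cite{Meissner,Margaliot}, applied to the fastest mode. For $0\le\eps<1$ and $0<\zeta<1/\pi$, put $g:=\eps\cos\phi-2\zeta\sin\phi$, so that $|g|<1$ on $[0,\pi/2]$, and define
\begin{equation}\label{eq:Gamma}
\Gamma(\eps,\zeta):=\int_0^{\pi/2}\frac{2g\sin\phi}{1-g^2\cos^2\phi}\,d\phi .
\end{equation}

\begin{theorem}\label{thm:necessary}
Let the network be connected, with $\tau_{P_i}=\tau_P$ for all $i$ and $\zeta<1/\pi$.
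\begin{enumerate}
\item[i)] $\Gamma(\cdot,\zeta)$ is strictly increasing and has a zero $\eps_1(\zeta)\in(0,\pi\zeta)$.
\item[ii)] The loop is not band stable for $\eps\ge\eps_1$. For $\eps>\eps_1$, a periodic signal that switches all buses together between $V_+$ and $V_-$ produces an exponentially growing unforced solution.
\item[iii)] Regardless of the size and topology of the network,
\begin{equation}\label{eq:twosided}
\frac1{\pi\zeta}<\frac1{\eps_1(\zeta)}\le\frac1{\eps^\star}\le\frac1{\pi\zeta}+\frac{15}{14}.
\end{equation}
\item[iv)] If $\eps>2\zeta$, no fixed positive definite quadratic form in $x$ is nonincreasing along all unforced solutions with voltages in the band.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The zero of $\Gamma$.}
The integrand in~\eqref{eq:Gamma} increases strictly with $g$, hence with $\eps$. Also $\Gamma(0,\zeta)<0$. At $\eps=\pi\zeta$ we have $g=\eps g_0$, where $g_0:=\cos\phi-\frac2\pi\sin\phi$ satisfies $\int_0^{\pi/2}g_0\sin\phi\,d\phi=0$. Therefore
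\[
\Gamma(\pi\zeta,\zeta)=2\eps^3\int_0^{\pi/2}\frac{g_0^3\cos^2\phi\,\sin\phi}{1-\eps^2g_0^2\cos^2\phi}\,d\phi .
\]
On $[0,\pi/4]$ we have $g_0\ge(1-\frac2\pi)\cos\phi$. This interval contributes at least $\frac7{48}(1-\frac2\pi)^3>0.0069$ to the integral. Where $g_0<0$, we have $|g_0|\cos\phi\le\pi^{-2}$ and $|g_0|\le\frac2\pi\sin\phi$. That set contributes at least $-1/(2\pi^4-2)>-0.0052$. So $\Gamma(\pi\zeta,\zeta)>0$, which proves i).

\textbf{Step 2: The destabilizing signal.}
Let $V_i^2=V_0^2(1+\sigma(t))$ at every bus, so that $\Sigma=\sigma I$. Choose $\varphi\ne0$ with $F^\top F\varphi=M\varphi$. Then $(y,p)=(qF\varphi,\dot q\varphi)$ is an unforced solution whenever
\begin{equation}\label{eq:scalar}
\ddot q+2\zeta\dot q+(1+\sigma)q=0 .
\end{equation}
By~\eqref{eq:chain},
\begin{equation}\label{eq:polar}
\begin{aligned}
\dot r/r&=(\sigma\cos\phi-2\zeta\sin\phi)\sin\phi,\\
\dot\phi&=1+(\sigma\cos\phi-2\zeta\sin\phi)\cos\phi .
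\end{aligned}
\end{equation}
Start at $\phi=0$. Take $\sigma=\eps$ until $\phi=\pi/2$, and then $\sigma=-\eps$ until $\phi=\pi$. Since $\dot\phi$ is bounded below by a positive constant, the two stages take finite times $T_+$ and $T_-$. Pairing the angles $\phi$ and $\pi-\phi$, we find that $\log r$ increases by
\[
\int_0^{\pi/2}\Bigl(\frac{g\sin\phi}{1+g\cos\phi}+\frac{g\sin\phi}{1-g\cos\phi}\Bigr)d\phi=\Gamma(\eps,\zeta).
\]
Repeating this signal periodically gives the Floquet multiplier $-e^{\Gamma}$. This proves ii).

\textbf{Step 3: The two-sided bound.}
The first two inequalities in~\eqref{eq:twosided} follow from i) and ii). For $0<\eps<1$,
\[
\frac{1-\eps}{\eps(1+\frac27\eps^2)}\ge\frac1\eps-1-\frac27\eps(1-\eps)\ge\frac1\eps-\frac{15}{14}.
\]
So~\eqref{eq:cond} holds whenever $1/\eps>1/(\pi\zeta)+15/14$. Theorem~\ref{thm:sufficient} now gives the third inequality.

\textbf{Step 4: Quadratic forms.}
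Restrict such a form to the mode~\eqref{eq:scalar} and scale it to $\dot q^2+2\beta q\dot q+\alpha q^2$. With $w=1+\sigma$, half of its derivative is
\[
-(2\zeta-\beta)\dot q^2+(\alpha-2\zeta\beta-w)q\dot q-\beta wq^2 .
\]
If this is never positive, then $(\alpha-2\zeta\beta-w)^2\le4\beta(2\zeta-\beta)w\le4\zeta^2w$. Taking $w=1\pm\eps$ gives $2\eps\le2\zeta(\sqrt{1+\eps}+\sqrt{1-\eps})\le4\zeta$. This proves iv).
\end{proof}

As an example, take the band $\Vnom\pm5\%$, for which $\eps\approx0.09975$, and a common $\tau_P$. Every network with $\zeta\ge3.54\%$ is band stable, and no network with $\zeta\le3.17\%$ is. A quadratic certificate needs $\zeta>4.98\%$. By Gershgorin's theorem, $\nu_{\max}^2\le2V_0^2\max_i(r_{\omega_i}/\tau_P)\sum_k|B_{ik}|$ in the original units. Band stability therefore follows if each bus passes the local test $\tau_Pr_{\omega_i}V_0^2\sum_{k\in N_i}|B_{ik}|\le99$.

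Theorem~\ref{thm:sufficient} allows a separate modulation on each line, so it also applies locally to the trigonometric power flow.

\begin{corollary}\label{cor:sine}
Replace $\delta_i-\delta_k$ by $\sin(\delta_i-\delta_k)$ in~\eqref{eq:P}. If~\eqref{eq:cond} holds, there is $c>0$, depending on the system and on $\eps$, such that an estimate~\eqref{eq:iss} holds for all voltages in the band whenever $|x(0)|+\sup|d|\le c$. Under the hypotheses of Theorem~\ref{thm:necessary}, with $\eps>\eps_1$ and $d=0$, the signal in part~ii) makes $x=0$ unstable.
\end{corollary}

\begin{proof}
Choose $\bar\eps\in(\eps,1)$ satisfying~\eqref{eq:cond}, and $\vartheta\in(0,\pi/2)$ with $(1-\eps)\sin\vartheta/\vartheta\ge1-\bar\eps$. While all line angles are at most $\vartheta$ in magnitude, the solution obeys~\eqref{eq:sys} with $|\sigma_e|\le\bar\eps$. For small $c$, the estimate of Theorem~\ref{thm:sufficient} prevents the angles from reaching $\vartheta$. In the second case, the period map is $C^1$ and its derivative at $0$ has the eigenvalue $-e^\Gamma$ with $\Gamma>0$.
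\end{proof}

\subsection{Analysis of the Exact Stability Boundary}
We now close the gap between $\eps^\star$ and $\eps_1$ in~\eqref{eq:twosided}. The additional hypothesis on the network holds for every radial network, and more generally for every bipartite one. Indeed, a change of signs then turns $M^{-1}F^\top F$ into an irreducible nonnegative matrix, and the Perron--Frobenius theorem applies.

\begin{theorem}\label{thm:exact}
Fix a connected network and droop gains $r_{\omega_i}$ such that the largest eigenvalue of $\diag(r_{\omega_i})F^\top F$ is simple. There is $\zeta_0\in(0,1/\pi)$, depending on these data, with the following property. For every common filter constant $\tau_P$ with $\zeta<\zeta_0$, the frequency loop is band stable if and only if
\[
\Gamma(\eps,\zeta)<0 .
\]
In particular, $\eps^\star=\eps_1(\zeta)$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:necessary}. For sufficiency, let $\eps<\eps_1$, $|\sigma_e|\le\eps$ and $d=0$. It is enough to prove exponential decay uniformly in $\Sigma$. By~\eqref{eq:twosided}, $2\zeta/\eps_1\to2/\pi$ as $\zeta\to0$.

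\textbf{Step 1: Separation of the fastest mode.}
After normalization, the matrix $\Lambda:=FM^{-1}F^\top$ does not depend on $\tau_P$. It is positive definite on $\range(F)$, and $\Lambda^{-1}$ denotes its inverse there. Its largest eigenvalue is $1$ and is simple, with unit eigenvector $b$. The quantity $\mathbf 1^\top Mp$ decays at the rate $2\zeta$, and together with $\dot y$ it determines $p$. So it suffices to study
\[
\ddot y+2\zeta\dot y+\Lambda(I+\Sigma)y=0 .
\]
Write $y=bq+z$ with $b^\top z=0$, and let $\Pi:=I-bb^\top$. Then
\begin{align}
\ddot q+2\zeta\dot q+q&=-b^\top\Sigma y,\label{eq:q}\\
\ddot z+2\zeta\dot z+\Lambda z&=-\Pi\Lambda\Sigma y .\label{eq:z}
\end{align}
A \emph{free motion} is a solution with $\zeta=0$ and $\Sigma=0$.

\textbf{Step 2: A nonquadratic Lyapunov function.}
Let $\sg:=1$ if $q\dot q\ge0$ and $\sg:=-1$ otherwise. At the critical width, the switching law of Theorem~\ref{thm:necessary} is $\sigma_*:=-\eps_1\sg$. As in the planar theory~\cite{Margaliot}, we use a first integral of this motion. Put $g_*:=\sigma_*\cos\phi-2\zeta\sin\phi$ and
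\[
\ell(\phi):=\int_0^\phi\frac{g_*\sin\phi'}{1+g_*\cos\phi'}\,d\phi',\qquad S(q,\dot q):=\tfrac12r^2e^{-2\ell(\phi)} .
\]
The integrand is continuous and $\pi$-periodic. Its integral over a period is $\Gamma(\eps_1,\zeta)=0$. Hence $S$ is a $C^1$ function on the plane. By~\eqref{eq:polar}, it is constant along~\eqref{eq:scalar} with $\sigma=\sigma_*$. By~\eqref{eq:chain},
\[
\partial_vS=m\dot q,\qquad m:=\frac{e^{-2\ell}}{1+g_*\cos\phi}=1+O(\zeta),
\]
where we set $m=1$ at the origin. Define
\[
W:=S(q,\dot q)+\tfrac12\bigl(|z|^2+\dot z^\top\Lambda^{-1}\dot z\bigr),\qquad\tilde v:=bm\dot q+\dot z .
\]
The function $W$ is positive definite and homogeneous of degree two. From~\eqref{eq:q}, $\dot S=m\dot q(\sigma_*q-b^\top\Sigma y)$. Together with~\eqref{eq:z}, this gives
\begin{equation}\label{eq:W1}
\dot W=-\eps_1m|q\dot q|-\tilde v^\top\Sigma y-2\zeta\,\dot z^\top\Lambda^{-1}\dot z .
\end{equation}
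Write $\sigma_e-\sigma_*=\eps_1\sg\theta_e$. Since $\eps<\eps_1$, we have $0<\theta_e<2$. Using $\tilde v^\top y=mq\dot q+z^\top\dot z$, we can rewrite~\eqref{eq:W1} as
\begin{equation}\label{eq:W2}
\frac{\dot W}{\eps_1}=\sum_e\bigl(\sg z_e\dot z_e-\theta_e\sg y_e\tilde v_e\bigr)-\frac{2\zeta}{\eps_1}\dot z^\top\Lambda^{-1}\dot z .
\end{equation}

\textbf{Step 3: Means along free motions.}
Along free motions, the time averages of a continuous function of the state converge uniformly on compact sets. This is clear for polynomials, which involve finitely many frequencies, and follows in general by uniform approximation. For a free motion $z$ orthogonal to $b$, let
\[
\Xi(z):=\avg\bigl(|z|^2+|\dot z|^2+\tfrac9{16}|\ddot z+z|^2-2\dot z^\top\Lambda^{-1}\dot z\bigr).
\]
Decompose $z$ along the eigenspaces of $\Lambda$. Each component $z_\nu$ has a frequency $\nu\in(0,1)$. It contributes $\avg|z_\nu|^2$ times
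\[
\nu^2-1+\tfrac9{16}(1-\nu^2)^2\le-\tfrac7{16}(1-\nu^2).
\]
Hence there is $c_0>0$ such that
\begin{equation}\label{eq:Xi}
\Xi(z)\le-c_0|(z,\dot z)(0)|^2 .
\end{equation}

\textbf{Step 4: Decrease near the fastest mode.}
Normalize $W(0)=\frac12$ and put $\rho:=|(z,\dot z)(0)|$. We claim that there are $T_1,\rho_0>0$ such that $W(T_1)<W(0)$ whenever $\rho\le\rho_0$ and $\zeta$ is small enough.

Let $T_1=N\pi$, where the integer $N$ is fixed below. If the claim fails, there is a sequence of solutions with $\zeta\to0$, $\rho\to0$ and $W(T_1)\ge W(0)$. On $[0,T_1]$ we have $\ddot q+q=O(\zeta)$. After passing to a subsequence, $q$, $\dot q$ and $\ddot q$ converge in $L^\infty$ to $\cos(t-t_0)$ and its derivatives. Below, $c$ and $C$ denote positive constants that are fixed along the sequence.

We first show that $z$ is nearly a free motion. Put
\[
\mu:=\int_0^{T_1}\sum_e\theta_e|b_e|\,dt>0,\qquad Z:=\max_{[0,T_1]}|(z,\dot z)| .
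\]
Since $\Pi\Lambda b=0$, the right side of~\eqref{eq:z} equals $-\Pi\Lambda(\Sigma z+(\Sigma-\sigma_*I)bq)$. By Gronwall's inequality, $Z\le C(\rho+\zeta\mu)$, and $(z,\dot z)$ is within $C\zeta(\rho+\mu)$ of the free motion with the same initial state.

Since $r\to1$ and $\dot\phi\to1$ uniformly, the set where $|q\dot q|\le a$ has measure at most $Ca$, for every $a>0$. If $a$ is a small multiple of $\mu$, this set carries at most half of the integral defining $\mu$. Also $b_e^2\ge c|b_e|$ for all $e$. It follows that $\int_0^{T_1}\sum_e\theta_eb_e^2m|q\dot q|\,dt\ge c\mu^2$. Now insert
\[
\sg y_e\tilde v_e=b_e^2m|q\dot q|+O(|b_e|Z)+O(Z^2)
\]
into~\eqref{eq:W2} and integrate. This gives $0\le-c\mu^2+C\mu Z+CZ^2$. Therefore $\mu\le CZ$, and so $\mu\le C\rho$ for small $\zeta$. In particular $\rho>0$. Along a further subsequence, $(z,\dot z)/\rho$ converges uniformly to $(w,\dot w)$, where $w$ is a free motion orthogonal to $b$ with $|(w,\dot w)(0)|=1$.

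Next we integrate~\eqref{eq:W2} over $[0,T_1]$, divide by $\rho^2$, and bound the upper limit of each term. In the resulting bounds, $O(1)$ and $o(N)$ refer to $N\to\infty$ and are uniform in $w$ and $t_0$.

\emph{Lines with $b_e=0$.} Here the summand is $(1-\theta_e)\sg z_e\dot z_e\le|z_e\dot z_e|$. By Lemma~\ref{lem:mean} and Step~3, the contribution is at most
\[
N\avg\bigl(w_e^2+\dot w_e^2+\tfrac9{16}(\ddot w_e+w_e)^2\bigr)+o(N).
\]

\emph{Lines with $b_e\ne0$.} Let $\mathcal Z$ and $\mathcal C$ be the sets of zeros and of critical points of $\cos(t-t_0)$ in $[0,T_1]$. The limit of $\sg$ is $+1$ from a zero to the next critical point, and $-1$ from there to the next zero. So the term $\sg z_e\dot z_e$ contributes
\begin{equation}\label{eq:telescope}
\sum_{t\in\mathcal C}w_e(t)^2-\sum_{t\in\mathcal Z}w_e(t)^2+O(1).
\end{equation}
The term $-\theta_e\sg y_e\tilde v_e$ is at most $2|y_e\tilde v_e|$. Up to a null set, it is positive only where $y_e$ and $b_eq$ have opposite signs, or where $\tilde v_e$ and $b_e\dot q$ do.

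In the first case $|b_eq|\le|z_e|=O(\rho)$, so $t=t'+o(1)$ for some $t'\in\mathcal Z$. There $z_e=\rho(w_e(t')+o(1))$ and $|\tilde v_e|=(1+o(1))|b_e\dot q|$. Use $a=b_eq$ as the variable of integration. Up to errors $o(\rho)$, it lies between $0$ and $-\rho w_e(t')$, and $|y_e|=\rho|w_e(t')|-|a|$. The integral of $2|y_e\tilde v_e|$ over this set is thus at most
\[
2\int_0^{\rho|w_e(t')|}\!\!\bigl(\rho|w_e(t')|-a\bigr)da+o(\rho^2)=\rho^2w_e(t')^2+o(\rho^2).
\]
In the second case $t=t'+o(1)$ for some $t'\in\mathcal C$. There $|y_e|=(1+o(1))|b_e\ddot q|$ and $\tilde v_e=b_e\dot q+\rho\dot w_e(t')+o(\rho)$. The same computation with $a=b_e\dot q$ gives $\rho^2\dot w_e(t')^2+o(\rho^2)$.

Adding these terms to~\eqref{eq:telescope}, we see that line $e$ contributes at most
\[
\sum_{t\in\mathcal C}(w_e^2+\dot w_e^2)(t)+O(1)=N\avg(w_e^2+\dot w_e^2)+O(1).
\]
The equality holds because $\mathcal C$ has spacing $\pi$, and the frequencies of $w_e^2+\dot w_e^2$ lie in a fixed finite subset of $(-2,2)$. Each nonzero frequency therefore gives a bounded geometric sum.

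\emph{Damping.} The last term of~\eqref{eq:W2} contributes $-2N\avg(\dot w^\top\Lambda^{-1}\dot w)+O(1)$.

Summing all contributions and using~\eqref{eq:Xi}, we obtain $0\le N\Xi(w)+o(N)\le-c_0N+o(N)$. Since the error is uniform, $N$ can be fixed in advance so that this is false. The claim follows.

\textbf{Step 5: Decrease away from the fastest mode.}
Let $W(0)=\frac12$ and $\rho\ge\rho_0$. On any fixed time interval, the solution is within $O(\zeta)$ of the free motion with the same initial state. By~\eqref{eq:W1}, as $\zeta\to0$,
\[
\frac{\dot W}{\eps_1}\le\sum_e|y_e\dot y_e|-|q\dot q|-\frac2\pi\dot z^\top\Lambda^{-1}\dot z+o(1)
\]
uniformly, where the right side is evaluated on the free motion. On that motion, $\ddot q+q=0$ and $\pi\avg|q\dot q|=\avg(q^2+\dot q^2)$. By Lemma~\ref{lem:mean}, the first three terms together have mean at most $\Xi(z)/\pi\le-c_0\rho_0^2/\pi$. By Step~3, there is $T_2$ such that $W(T_2)<W(0)$ for all these initial states and all sufficiently small $\zeta$.

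\textbf{Step 6: Uniform decay.}
Choose $\zeta_0$ so that Steps~4 and~5 apply, and fix $\zeta<\zeta_0$ and $\eps<\eps_1$. On a bounded interval, the admissible signals $\Sigma$ form a weak-$*$ compact set. The final state depends continuously on $\Sigma$ in this topology and on the initial state. The sets of initial states in Steps~4 and~5 are compact. Hence there is $\chi<1$ such that, from every state and for every $\Sigma$, $W$ is multiplied by at most $\chi$ after time $T_1$ or after time $T_2$. Iterating gives uniform exponential decay.
\end{proof}

The proof gives no explicit value of $\zeta_0$. For larger damping ratios, or for a repeated highest frequency, we do not claim that $\eps^\star=\eps_1$; the bounds~\eqref{eq:twosided} still apply for all $\zeta<1/\pi$.

\subsection{Analysis of the Sampled-Data Closed Loop}
The signal of Theorem~\ref{thm:necessary} moves all buses together and holds them at the ends of the band. A consensus input with a hold and a box constraint can do the same. Thus the limit $\eps_1$ applies to voltages generated by the architecture itself.

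\begin{theorem}\label{thm:closed}
Assume the hypotheses of Theorem~\ref{thm:necessary}, and let $V_\pm=\Vnom\pm R$ with $\eps>\eps_1(\zeta)$. Take $\beta_{V_i}=0$, $\beta_{Q_i}=1$ and any common $\tau_{Q_i}=\tau_Q>0$. There are positive $r_{V_i},V_\Delta,\Delta,\Delta_s$ and an initial state of the voltage loop such that~\eqref{eq:opt} is feasible at every sample and~\eqref{eq:band} holds at all times. Nevertheless, for each bounded signal $P^{\rm gfl}$, the frequency $\omega(t)$ is unbounded for almost every $(\delta(0),\omega(0))$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Choice of parameters.}
Let $0<\eta\le R/5$ and $0<\Delta<\min(T_+,T_-)$, with $T_\pm$ as in the proof of Theorem~\ref{thm:necessary}. Set
\[
V_\Delta:=R-2\eta,\qquad r_{V_i}:=\frac{\eta}{2|B_i^{\rm sh}|V_+^2} .
\]
Let $t_0=0$, and choose $\Delta_s$ so that $t_{s+1}-t_s$ equals $T_+$ for even $s$ and $T_-$ for odd $s$. Start from $\Qa_i(0)=0$ and $u(0)=V_\Delta$. By~\eqref{eq:volt}, all buses have the same voltage $V$ and the same value $a:=2r_{V_i}\Qa_i$, where
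\[
V=\Vnom+u-a,\qquad\tau_Q\dot a=-a+\eta V^2/V_+^2 .
\]
All constraints in~\eqref{eq:opt} coincide, so the problem is feasible. Moreover, $c_s-a(t_s)$ is the projection of $-2(V(t_s)-\Vnom)-a(t_s)$ onto $[-V_\Delta,V_\Delta]$.

\textbf{Step 2: The voltage stays in the band.}
As long as $V$ is in the band, $0\le a\le\eta$. Suppose that $u(t_s)-(-1)^sV_\Delta\in[0,\eta]$, which is true for $s=0$. Then $V(t_s)-\Vnom$ is within $\eta$ of $(-1)^sV_\Delta$. Since $2V_\Delta-3\eta\ge V_\Delta$, the projection saturates, and
\[
u(t_{s+1})=c_s=a(t_s)+(-1)^{s+1}V_\Delta .
\]
By induction, $|V-\Vnom|\le V_\Delta+\eta<R$ up to any first exit time. So $V$ never leaves the band. Outside the ramps, $V$ is within $3\eta$ of the square wave of Theorem~\ref{thm:necessary}.

\textbf{Step 3: The frequency diverges.}
The period matrix of~\eqref{eq:scalar} under that square wave has the eigenvalue $-e^\Gamma$ with $\Gamma>0$. Its determinant lies in $(0,1)$, so the other eigenvalue has modulus less than one. Let $(a_1,a_2)$ be the corresponding eigencoordinates. Every sufficiently close matrix preserves the cone $|a_2|\le|a_1|$ and multiplies $|a_1|$ by at least $e^{\Gamma/2}$ on it. By Gronwall's inequality, the actual transition matrix over each period is within $O(\eta+\Delta)$ of the period matrix.

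For small $\eta$ and $\Delta$ we thus obtain an exponentially growing unforced solution. Its velocity $\dot q$ is unbounded, since otherwise $q$ would grow at most linearly. The difference of two solutions of~\eqref{eq:sys} is an unforced solution. Hence the initial states with bounded $\omega$ form a proper affine subspace or the empty set.
\end{proof}

In this example the voltages are positive, the filters are identical and $d$ is bounded. So the frequency estimates of~\cite[Theorems 4 and 5]{KCS} do not extend to time-varying voltages without a further hypothesis, such as~\eqref{eq:cond}. The tuning used here is admissible in the architecture, although it is not one of the two suggested in~\cite{KCS}. Under~\eqref{eq:cond}, every voltage controller that respects the band leaves the frequency loop input-to-state stable, whatever its sampling, delays or optimization errors.

\subsection{Supporting Results}
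The first lemma is an inequality of Bernstein type. For signals with spectrum in $[-1,1]$ it implies $\int|y\dot y|\le\frac2\pi\|y\|^2$, and no novelty is claimed for that case. Theorem~\ref{thm:sufficient} needs its explicit control of the spectrum outside $[-1,1]$. The auxiliary functions in the proof are correctors in the sense of averaging theory~\cite{SVM}.

\begin{lemma}\label{lem:key}
Let $y\in H^2(\R)$ be real and scalar, and let $h:=\ddot y+y$. Then
\begin{align*}
\pi\int_\R|y\dot y|\,dt&\le\|y\|^2+\|\dot y\|^2+\tfrac9{16}\|h_\lo\|^2\\
&\qquad+\|y\|\|h_\hi\|+\tfrac12\|h_\hi\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Write $(y,\dot y)=(r\cos\phi,-r\sin\phi)$. We apply~\eqref{eq:chain} to functions that are locally Lipschitz, vanish at the origin and are $C^1$ elsewhere. Almost everywhere on $\{r=0\}$, both $h$ and the time derivative of such a function vanish. So the identities below hold almost everywhere on $\R$.

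\textbf{Step 1: The first corrector.}
Let $\ell_0$ be the $\frac\pi2$-periodic function equal to $\frac\pi2\sin^2\phi-\phi$ on $[0,\frac\pi2]$. It is $C^1$, with $\ell_0'=\pi|\sin\phi\cos\phi|-1$. For $\Phi:=r^2\ell_0(\phi)$, direct computation gives $\partial_\phi\Phi=\pi|y\dot y|-r^2$ and $\partial_v\Phi=\Psi:=r\psi(\phi)$, where
\[
\psi(\phi)=\cos\phi-(\pi-2\phi)\sin\phi\quad\text{on }[0,\pi]
\]
and $\psi(\phi+\pi)=-\psi(\phi)$. Since $r\to0$ as $t\to\pm\infty$, integrating~\eqref{eq:chain} gives
\begin{equation}\label{eq:identity}
\pi\int_\R|y\dot y|\,dt=\|y\|^2+\|\dot y\|^2-\langle h_\hi,\Psi\rangle-\langle h_\lo,\Psi\rangle .
\end{equation}
The inequality $t\le\tan t$ with $t=\frac\pi2-\phi$ gives $0\le(\pi-2\phi)\sin\phi\le2\cos\phi$ on $[0,\frac\pi2]$. Since $\psi(\pi-\phi)=-\psi(\phi)$, it follows that $|\Psi|\le|y|$. Hence
\begin{equation}\label{eq:high}
-\langle h_\hi,\Psi\rangle\le\|y\|\|h_\hi\| .
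\end{equation}

\textbf{Step 2: The second corrector.}
Let $\psi_1(\phi):=\int_0^\phi\psi$ and $\Psi_1:=r\psi_1(\phi)$. Then
\[
\psi_1(\phi)=3\sin\phi+(\pi-2\phi)\cos\phi-\pi\quad\text{on }[0,\pi]
\]
and $\psi_1(\phi+\pi)=-\psi_1(\phi)$. As a function of time, $\Psi_1$ lies in $H^1(\R)$. By~\eqref{eq:chain}, $\dot\Psi_1=\Psi-Ah$, where
\[
A:=\psi_1\sin\phi+\psi\cos\phi=1+2\sin^2\phi-\pi|\sin\phi| .
\]
Thus $1-\frac{\pi^2}8\le A\le1$, that is, $|A-(1-\frac{\pi^2}{16})|\le\frac{\pi^2}{16}$. Integrating by parts and using $\|\dot h_\lo\|\le\|h_\lo\|$, we get
\begin{align}
-\langle h_\lo,\Psi\rangle&=\langle\dot h_\lo,\Psi_1\rangle-\langle h_\lo,Ah\rangle\nonumber\\
&\le\|h_\lo\|\|(\Psi_1)_\lo\|+\tfrac{\pi^2}{16}\|h_\lo\|\|h\|\nonumber\\
&\qquad-\bigl(1-\tfrac{\pi^2}{16}\bigr)\|h_\lo\|^2 .\label{eq:low}
\end{align}

\textbf{Step 3: The low-frequency part of $\Psi_1$.}
The function $\psi$ is even and has only odd harmonics. Its cosine coefficients $\frac2\pi\int_0^\pi\psi\cos k\phi\,d\phi$ equal $0$ for $k=1$ and $4/(k^2-1)$ for odd $k\ge3$. With $\chi_k:=re^{jk\phi}$, we therefore have, in $L^2(\R)$,
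\[
\Psi_1=\sum_{k=3,5,\dots}\frac{4\operatorname{Im}\chi_k}{k(k^2-1)} .
\]
By~\eqref{eq:chain},
\[
\dot\chi_k-jk\chi_k=-h\,(\sin\phi+jk\cos\phi)e^{jk\phi},
\]
and the right side has norm at most $k\|h\|$. For $|\xi|\le1$ we have $|\xi-k|\ge k-1$. Plancherel's theorem gives $\|(\chi_k)_\lo\|\le\frac k{k-1}\|h\|$. Writing $k=2l+1$, we obtain
\[
\|(\Psi_1)_\lo\|\le\sum_{l\ge1}\frac{\|h\|}{2l^2(l+1)}=\Bigl(\frac{\pi^2}{12}-\frac12\Bigr)\|h\| .
\]

\textbf{Step 4: Conclusion.}
Insert this bound into~\eqref{eq:low} and use $\|h_\lo\|\|h\|\le\|h_\lo\|^2+\frac12\|h_\hi\|^2$. The result is
\[
-\langle h_\lo,\Psi\rangle\le\Bigl(\frac{5\pi^2}{24}-\frac32\Bigr)\|h_\lo\|^2+\Bigl(\frac{7\pi^2}{96}-\frac14\Bigr)\|h_\hi\|^2 .
\]
The two coefficients are $0.556\ldots<\frac9{16}$ and $0.469\ldots<\frac12$. With~\eqref{eq:identity} and~\eqref{eq:high}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mean}
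If $y$ is a real finite trigonometric sum with frequencies in $[-1,1]$, then
\[
\pi\avg|y\dot y|\le\avg\bigl(y^2+\dot y^2+\tfrac9{16}(\ddot y+y)^2\bigr).
\]
\end{lemma}

\begin{proof}
Take a real Schwartz function $\chi$ with $\|\chi\|=1$ and compactly supported Fourier transform. Put $y_T(t):=\chi(t/T)y(t)$. Then $\ddot y_T+y_T$ equals $\chi(t/T)(\ddot y+y)$ plus a term of norm $O(T^{-1/2})$. The frequencies of $\ddot y+y$ lie in the open interval $(-1,1)$. So for large $T$, the high-frequency part of $\ddot y_T+y_T$ has norm $O(T^{-1/2})$. Apply Lemma~\ref{lem:key} to $y_T$, divide by $T$ and let $T\to\infty$. The claim follows because $T^{-1}\int\chi(t/T)^2f(t)\,dt\to\avg f$ for every almost periodic $f$.
\end{proof}

\end{document}
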